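# Matrix products, deflations and Rayleigh–Ritz projections: a trade-off for block eigensolvers with inexact products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block eigensolvers gain concurrency by updating their columns independently and coupling them as seldom as possible. We determine, up to logarithmic factors, how seldom this can be when matrix products carry small errors. We consider methods that start from Gaussian vectors and run in $r$ rounds. In a round, each column builds its own Krylov space of a fixed, possibly deflated, polynomial of the matrix. The round ends with a Rayleigh–Ritz (RR) projection or any other recombination of the columns. Let $d$ and $s$ be the numbers of products and deflations per column, with $r\le s\le d$. For symmetric matrices of norm at most one and gap $\gamma$, the worst-case cost of computing many exterior eigenpairs obeys
$$d\,s^{\,1-2^{1-r}}\approx 1/\gamma ,$$
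provided that the number of eigenpairs, the dimension and the inverse error level are suitably large fixed powers of $1/\gamma$. The lower bound holds even if all choices are made with full knowledge of the matrix. The matching algorithm needs no further spectral information and tolerates adversarial errors in the products, the other operations being exact. In this setting, reaching the Lanczos complexity $d\approx\gamma^{-1/2}$ takes about $\gamma^{-1/2}$ deflations or projections in total, of which about $\log\log(1/\gamma)$, and no fewer, have to be projections.

## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ be symmetric and scaled so that $\|A\|\le1$. Denote its eigenvalues by $\lambda_1\ge\dots\ge\lambda_n$ and its orthonormal eigenvectors by $q_1,\dots,q_n$. If $V$ has orthonormal columns, $A_V$ denotes the compression of $A$ to $\mathcal R(V)^\perp$. Given $k<n$ and $0<\epsilon\le\gamma\le1/2$, we seek such a $V$ and a diagonal $\Theta$ with
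$$\|AV-V\Theta\|_F\le\epsilon,\qquad A_V\preceq(\lambda_{k+1}+\gamma)I. \tag{1.1}$$
The first condition makes the computed pairs accurate, and the second ensures that none is missed. Indeed, with $\Pi=I-VV^T$ we have $(\lambda_i-A_V)\Pi q_i=\Pi AVV^Tq_i$, so $\|\Pi q_i\|\le\epsilon/\gamma$ whenever $\lambda_i\ge\lambda_{k+1}+2\gamma$.

When $k$ is large, block algorithms use three operations of very different concurrency. A product with $A$ acts on one column at a time. A deflation also acts on one column, but needs inner products with all locked vectors. An orthogonalization or RR projection couples all columns and involves a dense factorization.

Wen and Zhang [18] designed their algorithm ARRABIT to make the last operation rare. It applies a deflated polynomial of $A$ to each column until the block is about to lose numerical rank, and only then projects. In their experiments two or three projections often suffice. This leaves open whether a method with so few projections can match Krylov subspace methods in general, and what the least possible number is.

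In exact arithmetic the answer is one: generate the Krylov sequences separately, keep them all, and project once. The question is therefore about errors. The purpose of this work is to answer it for products with relative error $u$. Our contributions are as follows.

1. **A lower bound** (Theorem 4.5). Consider any algorithm in the framework of Section 3, with $d$ products and $s$ deflations per column and $r$ rounds. Let $k$ and $n$ be large, as specified in (4.1), and put $L=\log(n/u)$. Solving (1.1) in the worst case requires
$$d\,(r+s)\ge\frac{c}{\gamma L^2}\qquad\text{and}\qquad d\,s^{\,1-2^{1-r}}\ge\frac{c}{\gamma\,r^4L^6}.$$

2. **A matching algorithm** (Theorem 6.3). It attains these bounds up to logarithmic factors when $u$ is polynomially small. It works for every $k$, and its RR projections have order $O(k+\log(n/\epsilon))$.

3. **The resulting complexities** (Corollary 6.4). In the polynomial regime, and up to logarithmic factors:
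   - one, two, three and four rounds cost $\gamma^{-1}$, $\gamma^{-2/3}$, $\gamma^{-4/7}$ and $\gamma^{-8/15}$ products per column;
   - the Lanczos complexity takes about $\log_2\log(1/\gamma)$ rounds with deflation, and $\gamma^{-1/2}$ rounds without it.

Section 2 reviews related work, and Section 3 defines the framework. The lower bound is proved in Section 4. Section 5 constructs the polynomials used by the algorithm of Section 6, and Section 7 concludes. Throughout, $C$ and $c$ are large and small absolute constants, and $\|\cdot\|$ is the Euclidean or spectral norm.

## 2. Overview of Related Algorithms and Bounds

### 2.1. Subspace iteration

Rutishauser [15] already limited the degree of a Chebyshev filter to keep the columns from becoming numerically parallel. ARRABIT [18] and the projected conjugate gradient method of Vecharynski, Yang and Pask [17] aim explicitly at fewer RR calls. Their savings are demonstrated experimentally, and the analysis in [18] concerns a single projection in exact arithmetic.

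### 2.2. Krylov subspace methods

In exact arithmetic, randomized block Krylov iteration needs about $\gamma^{-1/2}\log n$ block products [12]. Communication-avoiding Lanczos methods [9] generate several basis vectors between orthogonalizations. Carson and Demmel [4] bound the rounding errors of such a method in terms of the conditioning of these bases. We know of no published lower bound on the number of orthogonalizations that errors force on all choices of basis.

### 2.3. Methods with inexact products

The noisy power method [8] and its accelerated version [1] orthogonalize after every product. LazySVD [2] deflates one vector at a time, and Kacham and Woodruff [10] show that a variant of it is stable with logarithmically many bits. It uses $k$ sequential stages. Our algorithm combines three familiar tools: locking, stochastic eigenvalue counts [6], and the randomized range finder [7].

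### 2.4. Lower bounds

Lower bounds on the number of exact products appear in [3, 16]. From Bakshi and Narayanan [3] we borrow the idea of placing unwanted eigenvalues of high multiplicity at Chebyshev points. Exponents involving $2^{1-r}$, produced by a square-root recursion, are known from batched bandit problems [13]. There the obstacle is missing information, whereas here the algorithm may know everything about $A$.

## 3. Rounds, Deflations and Our Algorithm Framework

> **Algorithm 1: block iteration in $r$ rounds (abstract version).**
>
> Draw independent standard Gaussian vectors, and let $\mathcal S_0$ be their span. For $t=1,\dots,r$:
>
> 1. Assign to each column a subspace $\mathcal D\subseteq\mathcal S_{t-1}$, a nonconstant real polynomial $\rho$ with $|\rho|\le1$ on $[-1,1]$, at most $p$ starting vectors in $\mathcal S_{t-1}\cap\mathcal D^\perp$, and a number of steps $\nu$. Let $\Pi$ be the orthogonal projector onto $\mathcal D^\perp$.
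> 2. For $j=1,\dots,\nu$, the column picks $x_j$ in the span of its starting vectors and its own $y_1,\dots,y_{j-1}$. It receives
> $$y_j=\Pi\big(\rho(A)x_j+e_j\big),\qquad\|e_j\|\le u\|x_j\|.$$
> 3. Let $\mathcal S_t$ be spanned by $\mathcal S_{t-1}$ and the vectors $y_j$ of all columns.
>
> Return $(V,\Theta)$ with $\mathcal R(V)\subseteq\mathcal S_r$.

We call $\rho$ the *accelerator*, and we call a column *deflated* if $\mathcal D\ne\{0\}$. The remaining budgets are:

- $d$ bounds the sum, over the rounds, of the largest $\nu\deg\rho$ of any column;
- $s$ bounds the sum, over the rounds, of the largest $\nu$ of any deflated column;
- $M$ bounds the total number of Gaussian vectors and steps.

All choices may depend on $A$ and on the whole past, but not on errors yet to be committed. Thus norms, condition estimates and spectral information are free. Likewise, the errors may depend on everything used so far, but not on Gaussian vectors that are still unused. The columns advance in lockstep.

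Step 3 permits every recombination of the stored vectors, including orthogonalization and RR projection. Filtered subspace iteration uses one round per orthogonalization. Block Lanczos uses one round per product, and its communication-avoiding variants use one round per batch of products. An outer iteration of the multi-power variant of ARRABIT consists of two rounds, the second being the augmentation.

## 4. Analysis of the Framework: Lower Bounds

The argument has two parts. A column cannot cancel its own errors on an eigenspace of large dimension, so its polynomials must stay moderate on all eigenvalues that have not been deflated. Such polynomials cannot resolve the eigenvalues nearest to the gap, and these therefore cannot be deflated in the next round either.

### 4.1. Notation

Let $0<u\le1$ and $L=\log(n/u)$, and let $d,s,r,p,M$ be positive integers. We assume that
$$k\ge Cprd^2\log n,\qquad n\ge CkM\gamma^{-6}, \tag{4.1}$$
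and that one of the following conditions holds:
$$\text{(a)}\ \ d(r+s)\le\frac{c}{\gamma L^2},\qquad\qquad\text{(b)}\ \ d\,s^{1-2^{1-r}}\le\frac{c}{\gamma r^4L^6}. \tag{4.2}$$
Either one implies $d\gamma\le c$. In case (b), put
$$\beta=36r^2L^2,\qquad R_t=\frac{s^{-(1-2^{1-t})}}{144\beta L^2d},\qquad\delta_t=\frac{R_t}{\beta}\qquad(1\le t\le r).$$
Then
$$R_r\le\dots\le R_1\le\frac1{8dL^2},\qquad R_t=\frac1{12L}\sqrt{\frac{\delta_{t-1}}{ds}}\ \ (t\ge2),\qquad\delta_r\ge8\gamma. \tag{4.3}$$
The *levels* are the number $1$ and, in case (b), the numbers $\delta_1,\dots,\delta_{r-1}$.

**The matrix.** For an interval $I$, let $Z(I)$ be the affine image in $I$ of the points $\cos(i\pi/(4d))$, $0\le i\le4d$. Put
$$\mu=\lceil128pd\log n\rceil,\qquad n_0=\Big\lfloor\frac{n-k}{4d+1}\Big\rfloor,\qquad\zeta=120\sqrt{kM/n_0}.$$
Let $A$ have the following eigenvalues:

- the points of $Z([4\gamma,\delta])$ for all levels $\delta$, each with multiplicity at least $\mu$ and with total multiplicity $k-1$;
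- the simple eigenvalue $\lambda_k=2\gamma$;
- the points of $Z([-1,0])$, each with multiplicity at least $n_0$.

This is possible by (4.1), and $\lambda_{k+1}=0$. The points of these sets $Z(I)$ are called *nodes*. Condition (4.1) also gives
$$\zeta\le\min\{\gamma/4,\ d^{-5/2}/128\},\qquad n_0\ge16M+\mu. \tag{4.4}$$
We write $Q_z$ for an orthonormal basis of the eigenspace of $z$, $Q_+$ for $[q_1,\dots,q_k]$, and $P_-$ for the spectral projector of $[-1,0]$.

**The errors.** We take $e_j=\sigma\|x_j\|g_j$, where $\sigma=u/(2\sqrt n)$ and each $g_j$ is a fresh standard Gaussian vector. Let $G\in\mathbb R^{n\times M}$ be the Gaussian matrix that supplies the initial vectors and the $g_j$.

For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+v$ of $\sqrt a$, except with probability $2e^{-v^2/2}$ [5]. Together with Markov's inequality, this shows that with probability at least $0.95$,
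$$\max_j\|g_j\|\le2\sqrt n,\qquad\|Q_+^TG\|_F\le10\sqrt{kM},\qquad\sigma_{\min}(Q_z^TG)\ge\tfrac12\sqrt{n_0}\ \ \text{for all nodes }z\le0. \tag{4.5}$$
On this event the errors are admissible. To obtain a rule that is always admissible, replace an oversized error by zero. This changes nothing on the event (4.5).

We may assume $\|x_j\|=1$, since rescaling changes no span and replacing a zero input can only enlarge the spans. We also replace $\rho$ by $\rho-\rho(0)$. This subtracts a multiple of $x_j$ from $y_j$ and again changes no span. From now on $\rho(0)=0$ and $|\rho|\le2$ on $[-1,1]$.

Put $\hat y_j=\rho(A)x_j+\sigma g_j$. Since $\hat y_j-y_j\in\mathcal D$, the space $\mathcal S_t$ is spanned by $\mathcal S_0$ and the $\hat y_j$ of the first $t$ rounds.

**Symbols.** Every $x\in\mathcal S_r$ can be written as $\sum_{i\le d}A^iGf_i$ with $f_i\in\mathbb R^M$. We call $f_x(z)=\sum_iz^if_i$ the *symbol* of $x$. It satisfies
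$$Q_z^Tx=Q_z^TGf_x(z). \tag{4.6}$$
Under (4.5), these equations at the nodes $z\le0$ determine $f_x$, so the symbol is unique and linear in $x$.

Write $\|F\|_\Omega=\sup_{z\in\Omega}\|F(z)\|$ and $[x]=\|f_x\|_{[-1,0]}$. A subspace has *growth $\kappa$ on $\Omega\subset\mathbb C$* if $\|f_x\|_\Omega\le\kappa[x]$ for all its elements $x$.

**The transfer function of a column.** Collect the vectors $x_j$, $y_j$, $\hat y_j$ and $g_j$ of one column in the matrices $X$, $Y$, $\hat Y$ and $E$. Let $B$ be the compression of $\rho(A)$ to $\mathcal D^\perp$. Then
$$X=S+Y\Gamma,\qquad Y=BX+\sigma\Pi E, \tag{4.7}$$
where $\Gamma$ is strictly upper triangular and the columns of $S$ are combinations of the starting vectors. The matrix
$$W(\lambda)=\Gamma(I-\lambda\Gamma)^{-1}$$
is a polynomial of degree less than $\nu$. Hence $W\circ\rho$ has degree at most $d$.

### 4.2. Technical Results

We first collect four classical estimates.

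**Lemma 4.1.** *Let $F$ be a scalar, vector or matrix polynomial of degree at most $d$, and let $I$ be an interval.*

1. *$\|F\|_I\le2\|F\|_{Z(I)}$.*
2. *If $z\in I$ and $|z'-z|\le\zeta|I|$, then $\|F(z')-F(z)\|\le4d^2\zeta\|F\|_I$.*
3. *Define $\xi(z)\ge0$ by $2\cosh\xi(z)=|1-z|+|1+z|$. Then $\xi(z)\le|z|$ and $\|F(z)\|\le e^{\xi(z)\deg F}\|F\|_{[-1,1]}$ for $z\in\mathbb C$.*
4. *Let $\Lambda\ge1$. If $\|F\|\le1$ on $[-R,0]$ and $\|F\|\le e^\Lambda$ on the disc $|z|\le R$, then $\|F(z)\|\le e$ for $|z|\le R/(4\Lambda^2)$.*

*Proof.* By applying linear functionals we may take $F$ scalar.

Every angle in $[0,\pi]$ is within $\pi/(8d)$ of some $i\pi/(4d)$. Bernstein's inequality for trigonometric polynomials then gives $(1-\pi/8)\|F\|_I\le\|F\|_{Z(I)}$, which proves part 1.

Markov's derivative inequality gives $\|F^{(j)}\|_I\le(2d^2/|I|)^j\|F\|_I$. Part 2 follows from Taylor's formula and $e^{2d^2\zeta}-1\le4d^2\zeta$.

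The growth bound in part 3 is the Bernstein–Walsh inequality [14]. The bound on $\xi$ follows from $\cosh\xi\ge1+\xi^2/2$ and
$$|a+w|\le a+\operatorname{Re}w+\frac{|w|^2}{2a}\qquad(a>0,\ w\in\mathbb C). \tag{4.8}$$

For part 4, the function $\log|F(Rw^2)|$ is subharmonic on the right half of the unit disc. It is at most $0$ on the diameter and at most $\Lambda$ on the arc. The harmonic measure of the arc is $\frac2\pi\arctan\frac{2\operatorname{Re}w}{1-|w|^2}\le2|w|$. Hence $\log|F(z)|\le2\Lambda\sqrt{|z|/R}$. ∎

The next lemma is the source of the square root in (4.3).

**Lemma 4.2.** *Let $\psi$ be a real polynomial with $|\psi|\le e$ on the disc $|z|\le R_0$ and $|\psi|\le1$ on $[-\delta,\delta]$, where $0<\delta\le R_0/2$. Then*
$$\xi(\psi(z))\le\frac{6|z|}{\sqrt{\delta R_0}}\qquad\text{for }|z|\le R_0/2.$$

*Proof.* Let $h$ be either of $1\pm\psi$, and write $h(z)=h_0+h_1z+h_2(z)$ with $h_2(z)=O(z^2)$. Cauchy's estimates give $|h_1|\le4/R_0$, and $|h_2(z)|\le8|z|^2/R_0^2$ for $|z|\le R_0/2$.

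The point $-h_1\delta R_0/8$ lies in $[-\delta,\delta]$, where $h\ge0$. Evaluating $h$ there gives
$$h_0\ge\frac{h_1^2\delta R_0}8-\frac{h_1^2\delta^2}8\ge\frac{h_1^2\delta R_0}{16}.$$
In particular, $h_1=0$ if $h_0=0$. By (4.8),
$$|h(z)|-\operatorname{Re}h(z)\le\frac{8|z|^2}{\delta R_0}+2|h_2(z)|\le\frac{16|z|^2}{\delta R_0}.$$
Adding the inequalities for the two signs gives $\xi^2\le2\cosh\xi-2\le32|z|^2/(\delta R_0)$, where $\xi=\xi(\psi(z))$. ∎

We say that a level $\delta$ is *intact* for a column of round $t$ if the column is not deflated, or if
$$\|Q_z^Tx\|\le\zeta\|P_-x\|\qquad\text{for all }x\in\mathcal S_{t-1}\text{ and all eigenvalues }z\in(0,\delta]. \tag{4.9}$$
On an intact level, a column cannot amplify its own errors without limit.

**Lemma 4.3.** *With probability at least $0.95$, every column of every round satisfies*
$$\|\Gamma\|\le1/\sigma,\qquad\|W\circ\rho\|_\Omega\le12/\sigma \tag{4.10}$$
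*in each of the following situations:*

1. *The level $1$ is intact, and $\Omega$ is $[-1,1]$ or the disc $|z|\le1/d$.*
2. *Case (b) holds, the column is a deflated column of round $t\ge2$, the level $\delta_{t-1}$ is intact, and $\Omega$ is the disc $|z|\le R_t$.*

*Proof.* Let $(\delta,R)$ be $(1,1/d)$ in situation 1 and $(\delta_{t-1},R_t)$ in situation 2. In both, $4\gamma\le R/12$. Since $\rho(0)=0$, the set
$$J=\rho([-1,\delta])\cup[-\sigma/2,\sigma/2]$$
is an interval. We will show that $\|W\|_J\le4/\sigma$.

*Step 1: the random event.* Fix a column and a node $z$. Let $U$ hold orthonormal eigenvectors of $B$ for the $\mu$ eigenvalues nearest to $\rho(z)$, and let $\Lambda_z$ be the diagonal matrix of these eigenvalues. Consider the vectors $\Lambda_z^iU^Tv$, where $i<\nu$ and $v$ is a starting vector of the column. There are at most $pd\le\mu/2$ of them. Let $P$ project onto their orthogonal complement in $\mathbb R^\mu$.

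Both $U$ and $P$ are fixed before $E$ is drawn. Hence, except with probability $4e^{-\mu/32}\le4n^{-4}$,
$$\sigma_{\min}(PU^TE)\ge\sqrt\mu/4,\qquad\|U^TE\|_F\le2\sqrt{\mu d}. \tag{4.11}$$
There are at most $M$ columns and $n$ nodes. So (4.11) holds for all of them with probability at least $0.95$. The rest of the proof is deterministic.

*Step 2: the eigenvalues of $B$.* We claim that, for each node $z\le\delta$, the entries of $\Lambda_z$ lie within $\zeta|J|$ of $\rho(z)$.

If $z\le0$ or $\mathcal D=\{0\}$, the eigenspace of $z$ meets $\mathcal D^\perp$ in dimension at least $\mu$. Then $\Lambda_z=\rho(z)I$.

Otherwise (4.9) provides a matrix $T$ with $\|T\|\le\zeta$ such that $Q_z^Tx=TP_-x$ on $\mathcal S_{t-1}$. The range of $\tilde Q=Q_z-P_-T^T$ is orthogonal to $\mathcal D$, and $\|\tilde Qv\|\ge\|v\|$ for all $v$. Moreover,
$$\|(B-\rho(z))\tilde Q\|=\|\Pi(\rho(A)-\rho(z))P_-T^T\|\le\zeta|J|.$$
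The min-max principle for $(B-\rho(z))^2$ proves the claim.

*Step 3: the values at the nodes.* For an eigenpair $(\lambda,v)$ of $B$, equations (4.7) give
$$v^TX=v^TS(I-\lambda\Gamma)^{-1}+\sigma v^TE\,W(\lambda).$$
Stack these rows over the columns $v$ of $U$. The first terms form $\sum_{i<\nu}\Lambda_z^iU^TS\Gamma^i$, which $P$ annihilates. In the second terms, replace $W(\lambda)$ by $W(\rho(z))$ and bound the difference by Lemma 4.1(2). With (4.11), this yields
$$\sqrt d\ge\|PU^TX\|\ge\sigma\sqrt\mu\Big(\tfrac14\|W(\rho(z))\|-8d^{5/2}\zeta\|W\|_J\Big).$$
By (4.4),
$$\|W(\rho(z))\|\le1/\sigma+\tfrac14\|W\|_J\qquad\text{for all nodes }z\le\delta. \tag{4.12}$$
At $z=0$ no replacement is needed, so $\|\Gamma\|=\|W(0)\|\le1/\sigma$.

*Step 4: growth on a disc.* We claim that
$$\|W(\rho(z))\|\le e\|W\|_J\qquad\text{for }|z|\le R. \tag{4.13}$$
In situation 1 this is Lemma 4.1(3), applied to $W\circ\rho$.

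In situation 2, let $\ell=\deg\rho$, and let $\psi$ be $\rho$ followed by the increasing affine map of $J$ onto $[-1,1]$. Then $|\psi|\le1$ on $[-1,\delta]$. Since $|J|\ge\sigma$, we also have $|\psi|\le8/\sigma$ on $[-1,1]$.

Lemma 4.1(3) gives $|\psi|\le8e/\sigma\le e^L$ on the disc of radius $1/\ell$. Lemma 4.1(4) then gives $|\psi|\le e$ on the disc of radius $R_0=1/(4\ell L^2)$. By (4.3), both $\delta$ and $R$ are at most $R_0/2$. Since $\nu^2\ell\le ds$, Lemma 4.2 yields
$$\nu\,\xi(\psi(z))\le12L|z|\sqrt{ds/\delta}\le1\qquad\text{for }|z|\le R.$$
Now (4.13) follows from Lemma 4.1(3), applied to $W$ on $J$.

*Step 5: conclusion.* We cover $J$ by three sets.

- On the image of $[-1,0]\cup[4\gamma,\delta]$ under $\rho$, (4.12) and Lemma 4.1(1) give $\|W\|\le2/\sigma+\frac12\|W\|_J$.
- On the image of $[0,4\gamma]$, (4.13) and the Schwarz lemma give $\|W\|\le1/\sigma+\frac{e+1}{12}\|W\|_J$.
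- On $[-\sigma/2,\sigma/2]$, the Neumann series gives $\|W\|\le2/\sigma$.

Hence $\|W\|_J\le4/\sigma$. Together with (4.13), this proves (4.10). ∎

It remains to control recombinations of different columns. Assume (4.5). By (4.6) and Lemma 4.1(1),
$$[x]\le4\|P_-x\|/\sqrt{n_0}\le\|x\|. \tag{4.14}$$
Consequently, for every positive eigenvalue $z$,
$$\|f_x(z)\|\le e[x]\quad\Longrightarrow\quad\|Q_z^Tx\|\le\zeta\|P_-x\|. \tag{4.15}$$

**Lemma 4.4.** *Assume (4.5). Let $\kappa\ge1$, and let $\Omega$ be $[-1,1]$ or a disc about $0$ of radius at most $1/d$. Call an input $x_j$* tame *if $\|f_{x_j}\|_\Omega\le365\sqrt d\,\kappa/\sigma^2$.*

1. *An input that lies in a subspace of growth $\kappa$ on $\Omega$ is tame.*
2. *If $\mathcal S_{t-1}$ has growth $\kappa$ on $\Omega$ and a column of round $t$ satisfies (4.10), then all inputs of that column are tame.*
3. *A subspace spanned by $\mathcal S_0$ and any vectors $\hat y_j$ with tame inputs has growth $e^{3L}\kappa$ on $\Omega$.*

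*Proof.* Part 1 follows from (4.14). For the other parts, note that $|\rho|\le2e\le6$ on $\Omega$ for every accelerator, by Lemma 4.1(3).

For part 2, the matrix $S'=X-\hat Y\Gamma=S-(\hat Y-Y)\Gamma$ has its columns in $\mathcal S_{t-1}$. Since $\|\hat y_j\|\le3$, we have $\|S'\|_F\le4\sqrt d/\sigma$. Let $F_X$, $F_{S'}$ and $F_E$ be the corresponding matrices of symbols. The last one consists of columns of the identity. From $X=S'+(\rho(A)X+\sigma E)\Gamma$ we obtain
$$F_X(z)=\big(F_{S'}(z)+\sigma F_E\Gamma\big)\big(I+\rho(z)W(\rho(z))\big).$$
On $\Omega$ the two factors have norms at most $5\sqrt d\,\kappa/\sigma$ and $73/\sigma$.

For part 3, let $x=x_0+\sum_j\alpha_j\hat y_j$ with $x_0\in\mathcal S_0$, and let $\rho_j$ be the accelerator of step $j$. Since $\rho_j(0)=0$,
$$f_x(z)=f_x(0)+\sum_j\alpha_j\rho_j(z)f_{x_j}(z).$$
The entry of $f_x(0)$ that belongs to $g_j$ equals $\sigma\alpha_j$. Thus $\|\alpha\|\le[x]/\sigma$, and
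$$\|f_x\|_\Omega\le\big(1+2190\sqrt{Md}\,\kappa/\sigma^3\big)[x]\le(n/u)^3\kappa\,[x]$$
by (4.1). ∎

### 4.3. Main Results

**Theorem 4.5.** *Assume (4.1) and either condition in (4.2). There are a symmetric matrix $A$, with $\|A\|\le1$ and $\lambda_k-\lambda_{k+1}=2\gamma$, and an admissible error rule with the following property. For every instance of Algorithm 1 within the budgets $d,s,r,p,M$, with probability at least $0.9$,*
$$|q_k^Tx|\le\frac\gamma4\|x\|\qquad\text{for all }x\in\mathcal S_r. \tag{4.16}$$
*In that event no $V$ with $\mathcal R(V)\subseteq\mathcal S_r$ satisfies (1.1).*

*Proof.* Take the matrix and the errors of Section 4.1. Assume (4.5) and the conclusion of Lemma 4.3. By (4.15) and (4.4), it suffices for (4.16) to prove that $\|f_x(2\gamma)\|\le e[x]$ on $\mathcal S_r$. The symbols of $\mathcal S_0$ are constant, so $\mathcal S_0$ has growth $1$ on all of $\mathbb C$.

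*Case (a).* We add the vectors $\hat y_j$ to $\mathcal S_0$ in stages. In each round, the columns that are not deflated form the first stage. Then, for $j=1,2,\dots$, the $j$th steps of the deflated columns form one stage each. The number of nonempty stages is at most $\tau=\min(r+s,2d)$.

Each stage multiplies the growth on $[-1,1]$ by at most $e^{3L}$. For a first stage this follows from Lemma 4.3(1) and Lemma 4.4. In any other stage, the inputs lie in the space already built, and parts 1 and 3 of Lemma 4.4 apply.

Thus $\mathcal S_r$ has growth $e^{3\tau L}$ on $[-1,1]$. By Lemma 4.1(3), it has growth $e^{4\tau L}$ on the disc of radius $\tau/(2d)\le1$. By Lemma 4.1(4), it has growth $e$ on the disc of radius $1/(128d\tau L^2)$. Under (a), this disc contains $2\gamma$.

*Case (b).* We show by induction that $\mathcal S_t$ has growth $e^{3tL}$ on the disc $|z|\le R_t$. By Lemma 4.1(4) with $\Lambda=3rL$, this statement implies growth $e$ on the disc $|z|\le\delta_t$.

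Consider round $t$. The level $1$ is intact for every column that is not deflated. If $t=1$, it is intact for all columns, by (4.15). If $t\ge2$, the level $\delta_{t-1}$ is intact, by the induction hypothesis and (4.15).

So Lemma 4.3 gives (4.10) on the disc $|z|\le R_t$ for every column. The radii $R_t$ do not increase, so $\mathcal S_{t-1}$ has growth $e^{3(t-1)L}$ on this disc. Lemma 4.4 completes the induction. Finally, $2\gamma\le\delta_r$ by (4.3).

For the last assertion, let $v=(I-VV^T)q_k$. Then $\|v\|\le1$ and $\|v-q_k\|\le\gamma/4$. Hence $v^TAv\ge2\gamma-\gamma/2>\gamma\|v\|^2$, whereas $\lambda_{k+1}=0$. ∎

As an example, consider a block Lanczos method that orthogonalizes once every $j$ products and does not deflate in between. It has $r\approx d/j$. Under (4.1), case (a) forces $d\gtrsim\sqrt{j/\gamma}\,/L$. Saving a factor $j$ in the frequency of orthogonalization thus costs a factor of order $\sqrt j/L$ in products, whatever polynomial basis is used.

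### 4.4. Role of the Assumptions

The errors used above are independent and isotropic, and their size enters only through $\log(1/u)$. To improve the exponents of $\gamma$ by raising the precision, one would need a number of digits that grows like a power of $1/\gamma$.

The theorem is a worst-case statement about many eigenpairs. The condition on $k$ supplies wanted eigenspaces that are too large for a single column to cancel. We have not optimized the powers in (4.1).

Case (b) uses the restriction that a column keeps one accelerator and one deflated subspace throughout a round. It also measures the error of an accelerator relative to its maximum on $[-1,1]$. Case (a) can be applied without these conventions: take $\rho(z)=z$, and count every deflation as the end of a round. Preconditioners and factorizations of $A$ lie outside the framework.

## 5. Polynomial Filters and Accelerators

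All polynomials in our algorithm are bounded by one on the spectrum to which they are applied. They gain speed because a bounded polynomial can be much steeper near the end of an interval than inside it. Deflation moves the end of the spectrum toward the place where we need to cut.

**Lemma 5.1.** *Let $a\ge0$, $h>0$, $a+h\le\Delta\le4$ and $0<\tau'<1$. Put $w=h/\sqrt{8\Delta}$. There is a polynomial $\chi$ of degree at most $N=\lceil\frac2w\log\frac{24}{w\tau'}\rceil$ such that, for $x\in[-1,1]$,*
$$0\le\chi(x)\le1,\qquad\chi(x)\ge1-\tau'\ \text{ if }x\ge1-a,\qquad\chi(x)\le\tau'\ \text{ if }x\le1-a-h.$$

*Proof.* If $a+h>2$, take $\chi=1$. Otherwise write $1-a=\cos\phi_1$ and $1-a-h=\cos\phi_2$ with angles in $[0,\pi]$. Between them $\sin\phi\le\sqrt{2\Delta}$, so $\phi_2-\phi_1\ge2w$.

Let $T_N$ be the Chebyshev polynomial. The function $T_N(\cos(\phi/2)/\cos(w/2))^2$ is an even, nonnegative trigonometric polynomial of degree $N$. It is at most $1$ for $w\le|\phi|\le\pi$. Its value at $0$ is at least $e^{Nw}/4$ and at most $2N+1$ times its mean.

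After normalization to unit mass, its mass outside $[-w,w]$ is therefore at most $4(2N+1)e^{-Nw}\le\tau'$. Convolve it on the circle with the indicator of $|\phi|\le(\phi_1+\phi_2)/2$, and put $x=\cos\phi$. ∎

**Lemma 5.2.** *Let $B$ be symmetric with $\|B\|\le1$, and let $\chi$ have degree at most $N$ with $|\chi|\le1$ on $[-1,1]$. Suppose that products with $B$ have relative error $u\le1/(4N^2)$. Then the Chebyshev recurrence computes $\chi(B)g$ with error at most $8uN^3\|g\|$.*

*Proof.* Let $z_j$ be the computed value of $T_j(B)g$. Step $i$ commits an error of at most $2u\|z_i\|$. This error reaches $z_j$ multiplied by a Chebyshev polynomial of the second kind in $B$, of norm at most $j-i$. By induction, $\|z_j\|\le2\|g\|$ and $\|z_j-T_j(B)g\|\le4uN^2\|g\|$. The Chebyshev coefficients of $\chi$ have modulus at most $2$. ∎

In particular, accurate products with an accelerator can be obtained from accurate products with $A$. Our accelerator stretches a neighborhood of one point and preserves the order of the eigenvalues.

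**Lemma 5.3.** *Let $b\in[-1,1]$ and let $\ell\ge1$ be odd. The polynomial*
$$\rho(z)=\frac z2+\frac14\int_0^{(z-b)/2}\frac{T_\ell(y)^2}{\ell y^2}\,dy$$
*has degree $2\ell-1$. On $[-1,1]$ it satisfies $|\rho|\le1$ and $\frac12\le\rho'\le\ell$, and $\rho'(z)\ge\ell/20$ if $|z-b|\le2/\ell$.*

*Proof.* For $|y|\le1$ we have $|T_\ell(y)|=|\sin(\ell\arcsin y)|\le\min(1,\ell|y|)$. So the integral has modulus at most $2$, and $\frac12\le\rho'\le\frac12+\frac\ell8$. For $|y|\le1/\ell$ we have $|T_\ell(y)|\ge2\ell|y|/\pi$, which gives $\rho'\ge\ell/(2\pi^2)$. ∎

The last lemma transfers results between $A$ and $\rho(A)$.

**Lemma 5.4.** *Let $\varphi:\mathbb R\to\mathbb R$ be increasing with Lipschitz constant $\Lambda$. Then*
$$\|\varphi(A)x-\varphi(\theta)x\|\le\Lambda\|Ax-\theta x\|\qquad\text{for all }x,\ \theta.$$
*If $\|AV-V\Theta\|_F\le\epsilon'$ and $A_V\preceq bI$, then $\varphi(A)_V\preceq(\varphi(b)+2\Lambda\epsilon')I$.*

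*Proof.* The first claim follows by expanding $x$ in the eigenvectors of $A$.

Let $\tilde A$ be the block diagonal part of $A$ with respect to $\mathcal R(V)\oplus\mathcal R(V)^\perp$. Then $\|A-\tilde A\|_F\le\sqrt2\,\epsilon'$. Apply the first claim to each eigenpair of $\tilde A$ and sum the squares. This gives $\|\varphi(A)-\varphi(\tilde A)\|_F\le\sqrt2\Lambda\epsilon'$. Finally, $\varphi(\tilde A)_V=\varphi(A_V)\preceq\varphi(b)I$. ∎

## 6. Details and Analysis of the Algorithm

### 6.1. One Round

A round receives locked vectors $V$ and a number $b\le1$ with
$$A_V\preceq bI,\qquad b\le\lambda_{k+1}+\delta. \tag{6.1}$$
Its task is to enlarge $V$ and lower $b$ so that (6.1) holds with a smaller $\delta'$.

**Parameters.** Fix a tolerance $\eta\le1/2$ with $0<\eta\le\delta'\le\delta\le2$. Put $B=A_V$ and
$$h=\delta'/6,\qquad J=\lceil\delta/h\rceil,\qquad a_j=b-jh,$$
$$K=k+\lceil C_1\log(n/\eta)\rceil,\qquad m=20K,\qquad\tau=\Big(\frac\eta{12n}\Big)^3,\qquad\tau'=(\eta/n)^{C_2},$$
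where $C_1$ and $C_2$ are large absolute constants.

**Filters.** Use Lemma 5.1 with $\Delta=2\delta$, translated to the interval $[b-2,b]$, which contains the spectrum of $B$. We obtain filters $\chi_0,\dots,\chi_J$ with values in $[0,1]$ on this interval. They satisfy $\chi_j(x)\ge1-\tau'$ for $x\ge a_j$ and $\chi_j(x)\le\tau'$ for $x\le a_{j+1}$. Their degree is at most
$$N=O\Big(\frac{\sqrt\delta}{\delta'}\log\frac n\eta\Big).$$

> **Algorithm 2: one round.**
>
> Each of $m$ columns takes two fresh Gaussian vectors $g$ and $g'$, projected onto $\mathcal R(V)^\perp$, and performs steps 1 and 2.
>
> 1. *Count.* With one Chebyshev recurrence, compute $w_j\approx g^T\chi_j(B)g$ for $0\le j\le J$. Let $i$ be the least $j$ with $w_j>6K$, or $i=J$ if there is none.
> 2. *Filter.* If $i\ge2$, compute $y\approx\chi_{i-2}(B)g'$ and $y'\approx By$.
> 3. *Collect.* Let $i_*$ be the least index $i$ of any column. If $i_*\le1$, return $V$ and $b$ unchanged. Otherwise put $a=a_{i_*-2}$, and gather the vectors $y$ and $y'$ in $Y$ and $Y'$.
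> 4. *Project.* Let $U\Sigma O^T$ be the part of the SVD of $Y$ with singular values at least $\tau$. Diagonalize the symmetric part $H$ of $U^TY'O\Sigma^{-1}$.
> 5. *Lock.* For each eigenpair $(\theta,v)$ of $H$ with $\theta\ge a+h$, append $Uv$ to $V$ and record $\theta$. Replace $b$ by $\min(b,a+3h)$.

Each column makes at most $2N+1$ products and stores $O(1)$ vectors. The next lemma justifies step 5 without assuming any spectral gap.

**Lemma 6.1.** *Let $B$ be symmetric, of order at most $n$, with $\|B\|\le1$ and $B\preceq(a+2)I$. Let $P$ be its spectral projector for $[a,\infty)$. Suppose that $U$ has orthonormal columns, $H$ is symmetric, $\omega,h\in(0,1]$, and*
$$\|(I-UU^T)P\|\le\omega,\qquad\|H-U^TBU\|\le\omega.$$
*Then each unit eigenvector $v$ of $H$ with eigenvalue $\theta\ge a+h$ gives a vector $x=Uv$ with $\|Bx-\theta x\|\le11\sqrt{\omega/h}$. The compression of $B$ to the orthogonal complement of these vectors is at most $a+2h+18n\omega^2/h^2$.*

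*Proof.* Put $w=Bx-\theta x$. Then $\|w\|\le3$ and $\|U^Tw\|\le\omega$, so $\|Pw\|\le4\omega$. For $x'=(I-P)x$,
$$h\|x'\|^2\le x'^T(\theta-B)x'=-x^Tw+x^TPw\le5\omega.$$
Therefore $\|w\|\le\|Pw\|+3\|x'\|\le11\sqrt{\omega/h}$.

Next let $q$ be a unit eigenvector of $B$ with eigenvalue $\lambda\ge a+2h$. Then
$$(H-\lambda)U^Tq=(H-U^TBU)U^Tq+U^TB(UU^T-I)q$$
has norm at most $2\omega$. So the component of $U^Tq$ along the eigenvectors of $H$ with eigenvalues below $a+h$ has norm at most $2\omega/h$. Hence $q$ lies within $3\omega/h$ of the span of the vectors $x$.

A unit vector $z$ orthogonal to that span thus satisfies $|q^Tz|\le3\omega/h$ for each such $q$. It follows that $z^TBz\le a+2h+2n(3\omega/h)^2$. ∎

**Proposition 6.2.** *Assume $\|A\|\le1$, (6.1), and $u\le(\eta/n)^C$. With probability at least $1-\eta$, the output of Algorithm 2 satisfies (6.1) with $\delta'$ in place of $\delta$, and every newly locked pair satisfies $\|Bx-\theta x\|\le\eta$.*

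*Proof.* Let $0\preceq R\preceq I$ and let $g$ be standard Gaussian. The bounds of Laurent and Massart [11] imply that each inequality in
$$\tfrac12\operatorname{tr}R-2K\le g^TRg\le2\operatorname{tr}R+3K \tag{6.2}$$
fails with probability at most $e^{-K}$. Apply (6.2) to all counts in step 1, and with $R=I$ to all vectors $g$ and $g'$. For large $C_1$, all these inequalities hold with probability at least $1-\eta/2$.

The numbers $m$, $N$ and $1/\tau$, and the norms of the Gaussian vectors, are then bounded by fixed powers of $n/\eta$. Let $G'$ be the matrix of the vectors $g'$. By Lemma 5.2 we can choose $C_2$, and then $C$, so that:

- $n\tau'\le1$ and $\tau'\|G'\|_F\le\tau/2$;
- each $w_j$ has error at most $1$;
- $Y$ has error at most $\tau/2$ in the Frobenius norm;
- $\|Y'-BY\|\le\tau^2$.

*Counting.* Let $\nu_j$ be the number of eigenvalues of $B$ that are at least $a_j$. Then $\nu_j-1\le\operatorname{tr}\chi_j(B)\le\nu_{j+1}+1$. By (6.2),
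$$w_j>6K\ \Longrightarrow\ \nu_{j+1}\ge K,\qquad\qquad w_j\le6K\ \Longrightarrow\ \nu_j\le17K.$$
Consequently, the index $i$ of every column satisfies
$$\lambda_{k+1}\ge a_{i+1},\qquad\text{and}\qquad\nu_{i-1}\le17K\ \text{ if }i\ge1. \tag{6.3}$$
The first inequality follows from interlacing if $w_i>6K$, and from $a_J\le b-\delta$ otherwise. If $i_*\le1$, it gives $b\le\lambda_{k+1}+2h$, and we are done. Assume now that $i_*\ge2$.

*Capturing.* Let $i^*$ be the largest index of any column, and work in the eigenbasis of $B$. Define a matrix $Y_0$ by rows:

- for eigenvalues at least $a$, take the rows of $G'$;
- for eigenvalues below $a_{i^*-1}$, take zero rows;
- for the other eigenvalues, take the rows of the exactly filtered vectors.

Then $\|Y-Y_0\|\le\tau$. By (6.3), $Y_0$ has at most $17K$ nonzero rows. The indices are determined before $G'$ is used, so conditionally on them the rows of $Y_0$ are independent.

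Let $q$ be an eigenvector in this basis with eigenvalue at least $a$. Its row is standard Gaussian in $\mathbb R^m$. The orthogonal complement of the other rows has dimension at least $3K$. The projection of the row onto this complement has norm at least $1$, except with probability $0.7^{3K}\le e^{-K}$. A union bound over $q$ costs at most $\eta/2$ in probability.

Hence $q=Y_0v$ for some $v$ with $\|v\|\le1$. Since $\|(I-UU^T)Y\|\le\tau$, we obtain $\|(I-UU^T)q\|\le2\tau$.

*Locking.* We have $U=YO\Sigma^{-1}$ and $\|\Sigma^{-1}\|\le1/\tau$, so $\|H-U^TBU\|\le\tau$. Also $a\ge a_{J-2}\ge b-2$. Thus Lemma 6.1 applies with $\omega=2\sqrt n\,\tau$.

Our choice of $\tau$ gives $11\sqrt{\omega/h}\le\eta$ and $18n\omega^2/h^2\le h$. So the new residuals are at most $\eta$, and the new compression is at most $\min(b,a+3h)$. By (6.3), $a+3h=a_{i_*+1}+6h\le\lambda_{k+1}+\delta'$. ∎

### 6.2. The Complete Algorithm

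Fix an integer $r\le n$ and a real number $s_*$ with $1\le s_*\le\gamma^{-1/(2-2^{1-r})}$. Put
$$d_*=\gamma^{-1}s_*^{-(1-2^{1-r})},\qquad\eta=\frac{\epsilon^2}{120rn}.$$
Then $s_*\le d_*\le1/\gamma$. Let $\ell$ be the largest odd integer not exceeding $d_*/s_*$, so that $\ell\ge d_*/(3s_*)$.

> **Algorithm 3: the complete algorithm.**
>
> 1. Run Algorithm 2 on $A$ with $V$ empty, $b=1$, $\delta=2$ and $\delta'=1/d_*$. Call the resulting bound $b_1$. Stop if $r=1$ or $V$ is square.
> 2. Let $\rho$ be the accelerator of Lemma 5.3 for $b_1$ and $\ell$. Let $\varphi$ agree with $\rho$ on $[-1,1]$ and continue with slope $1$ outside. Replace $\Theta$ by $\varphi(\Theta)$, and put $b=\min\{1,\ \varphi(b_1)+2\ell\sqrt n\,\eta\}$.
> 3. Put $\Delta_1=2/s_*$ and $\Delta_t=s_*^{-(2-2^{1-t})}/120$ for $t\ge2$. For $t=2,\dots,r$, run Algorithm 2 on $\rho(A)$ with $\delta=\Delta_{t-1}$ and $\delta'=\Delta_t$.
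> 4. Return $V$ and $\varphi^{-1}(\Theta)$.

**Theorem 6.3.** *Let $A$ be symmetric with $\|A\|\le1$. Let $k<n$ and $0<\epsilon\le\gamma\le1/2$, and let $r$ and $s_*$ be as above. If $u\le(\epsilon/n)^C$, then under every admissible error rule Algorithm 3 solves (1.1) with probability at least $1-\epsilon$. It is an instance of Algorithm 1 with $p=2$, at most $r$ rounds, and*
$$d=O\big(rd_*\log(n/\epsilon)\big),\qquad s=O\big(rs_*\log(n/\epsilon)\big).$$
*Each round has $m=O(k+\log(n/\epsilon))$ columns and at most one RR projection, of order at most $m$.*

*Proof.* Every value of $\delta'$ is at least $\gamma/120\ge\eta$. We apply Proposition 6.2 to each round in turn. The total failure probability is at most $r\eta\le\epsilon$.

After the first round, the residuals are at most $\eta$, and
$$A_V\preceq b_1I,\qquad b_1\le\lambda_{k+1}+1/d_*.$$
This proves (1.1) if the algorithm stops there, because $d_*=1/\gamma$ when $r=1$.

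Otherwise, the map $\varphi$ is increasing with Lipschitz constant $\ell$. By Lemma 5.4, the residuals with respect to $\rho(A)$ are at most $\ell\eta$, and $\rho(A)_V\preceq bI$. Moreover,
$$b\le\varphi(\lambda_{k+1})+\ell/d_*+2\ell\sqrt n\,\eta\le\varphi(\lambda_{k+1})+\Delta_1.$$
Thus (6.1) holds for $\rho(A)$ with $\delta=\Delta_1$. After round $r$ we have $\rho(A)_V\preceq b_rI$, where
$$b_r\le\varphi(\lambda_{k+1})+\Delta_r,\qquad\Delta_r=\frac{\gamma d_*}{120s_*}\le\frac{\gamma\ell}{40}.$$

We next bound the residuals. Let $v$ be locked in an earlier round than $x$. Then $x\perp v$, and $x$ lies in the space in which the residual of $v$ was measured. Hence $|v^T\rho(A)x|\le\ell\eta$. Each locked pair therefore has full residual at most $\sqrt n\,\ell\eta$, and
$$\|\rho(A)V-V\Theta\|_F\le n\ell\eta.$$
The map $\varphi^{-1}$ has Lipschitz constant $2$. By Lemma 5.4, the returned residual is at most $2n\ell\eta\le\epsilon$, and
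$$A_V\preceq\big(\varphi^{-1}(b_r)+\gamma/2\big)I.$$

If $b_1\le\lambda_{k+1}+\gamma$, the second condition of (1.1) held after the first round, and enlarging $V$ preserves it. Otherwise $[\lambda_{k+1},\lambda_{k+1}+\gamma/2]$ lies in $[b_1-1/d_*,b_1]\cap[-1,1]$, where $\varphi'\ge\ell/20$. Hence $\varphi^{-1}(b_r)\le\lambda_{k+1}+\gamma/2$, and (1.1) follows.

It remains to count operations. The first round has $O(d_*\log(n/\epsilon))$ steps, none of them deflated. In later rounds $\sqrt{\Delta_{t-1}}/\Delta_t\le170s_*$. Each of these rounds thus has $O(s_*\log(n/\epsilon))$ steps, with an accelerator of degree at most $2d_*/s_*$. ∎

### 6.3. The Trade-off

To compare the two bounds, we fix a regime in which both apply. Take $p=2$ and $\epsilon=\gamma$. Let $k$, $M$, $n$ and $1/u$ be fixed powers of $1/\gamma$, each sufficiently large in terms of the preceding ones. For example,
$$k=\lceil\gamma^{-4}\rceil,\qquad M=\lceil\gamma^{-6}\rceil,\qquad n=\lceil\gamma^{-17}\rceil,\qquad u=(\gamma/n)^C.$$
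Call $(d,s,r)$ *feasible* if some instance of Algorithm 1 within these budgets solves (1.1), with probability at least $1/2$, for every $A$ and every admissible error rule. We write $\mathrm{polylog}$ for a fixed power of $\log(1/\gamma)$.

**Corollary 6.4.** *In this regime, the following statements hold as $\gamma\to0$.*

1. *Let $r\le s\le d$. If $(d,s,r)$ is feasible, then $d\,s^{1-2^{1-r}}\ge1/(\gamma\,\mathrm{polylog})$. Conversely, if $d\,s^{1-2^{1-r}}\ge1/\gamma$, then $(d\,\mathrm{polylog},\,s\,\mathrm{polylog},\,r)$ is feasible.*
2. *Every feasible triple with $d\le\gamma^{-1/2}\,\mathrm{polylog}$ satisfies*
$$r+s\ge\frac{\gamma^{-1/2}}{\mathrm{polylog}},\qquad r\ge\log_2\frac{\log(1/\gamma)}{\log\log(1/\gamma)}-O(1).$$
*Both bounds are attained simultaneously, the first up to logarithmic factors and the second up to an additive constant.*

*Proof.* Here $L=\Theta(\log(1/\gamma))$. For the lower bounds we may assume $r,s\le d\le1/\gamma$, so that (4.1) holds.

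In part 1, use case (b) of Theorem 4.5 if $r\le L$. If $r>L$, then $s^{2^{1-r}}=O(1)$, and case (a) gives the claim.

For the converse, apply Theorem 6.3 with $r'=\min(r,\lceil L\rceil)$ rounds and $s_*=\min\{s,\gamma^{-1/(2-2^{1-r'})}\}$. If $s_*=s$, then $d_*=O(d)$. Otherwise $d_*=s_*\le d$.

The first bound in part 2 is case (a). For the second we may assume $r\le L$. Case (b) with $s=d$ then gives $\gamma^{-2^{-r}}\le\mathrm{polylog}$, which is the stated inequality.

For attainment, take the least $r$ with $2^r\ge\log(1/\gamma)/\log\log(1/\gamma)$, and the largest admissible $s_*$. Then
$$d_*=s_*\le\gamma^{-1/2-2^{-r}}\le\gamma^{-1/2}\log(1/\gamma).\qquad∎$$

## 7. Concluding Remarks

Wen and Zhang proposed to move work from RR projections to independent column updates. Our results show how far this can be taken when products are inexact. A doubly logarithmic number of projections, each of order about $k$, is enough to match the product count of Krylov subspace methods up to logarithmic factors. Within our framework, that number cannot be reduced in the worst case.

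The saving depends on deflation. At the Lanczos complexity, about $\gamma^{-1/2}$ deflations or projections remain necessary in total. A deflation costs $O(n)$ operations per column and per locked vector, so the gain lies in concurrency and in the dense eigenproblems rather than in the flop count.

Several questions remain open. We have not optimized the logarithmic factors, analyzed rounding in the dense operations, or tested the algorithm numerically. We also do not know whether case (b) of Theorem 4.5 extends to algorithms that may use all stored vectors freely within a round but must learn about $A$ from their own computations.
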